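# Discrete M-Convex Function Minimization With and Without Continuous Relaxation: A Separation for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether continuous relaxation reduces the number of evaluations needed to minimize a discrete M$^\natural$-convex function, and answer the question for deterministic algorithms. With values at integer points only, $n^2/4+\mathrm O(n)$ evaluations are necessary and sufficient for finite-valued functions on $\{0,1\}^n$. For finite-valued M-convex functions on the $k$-subsets of an $n$-set, $0<k<n$, the number is exactly $k(n-k)+1$. The quadratic lower bound on the cube persists for 1-Lipschitz functions at a sufficiently small inverse-polynomial accuracy, even when a smooth M$^\natural$-convex extension, chosen by the adversary, is also available. In contrast, if the convex closure can be evaluated, then $n^{1+o(1)}$ evaluations give an integer solution of any inverse-polynomial accuracy for these functions.

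## 1 Introduction

M$^\natural$-convex functions form one of the two basic classes of discrete convex analysis [13]. Up to sign, they include valuated matroids [4] and gross substitutes valuations [5]. On $\{0,1\}^n$ they are minimized by greedy algorithms with $\mathrm O(n^2)$ evaluations [3], and this is the cost charged for a demand query in equilibrium computation [16]. On a domain of width $L$, scaling algorithms use $\mathrm O(n^3\log(L/n))$ evaluations [18]. Moriguchi and Tsuchimura [12] proposed to minimize a continuous extension first and then to run a discrete descent from the solution. They supported this with a proximity theorem, developed further in [11], and observed about $n^{1.8}$ evaluations on random laminar quadratic problems. That growth is slower than the cost of a single standard test of local optimality. Their work leaves open whether the speedup can be guaranteed, and whether a purely discrete algorithm could match it.

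This paper settles both questions for deterministic algorithms on the cube. We show that $n^2/4+\mathrm O(n)$ integer evaluations are necessary and sufficient, and that the evaluation count of the Dress–Wenzel greedy algorithm is exactly optimal (Theorem 3.1). A quadratic bound is easy when the effective domain is unknown, since one can hide a single feasible exchange. Here the domain is known and all values on it are finite, a setting in which we know of no earlier superlinear bound. We then show that an extension in the sense of [12] need not help at all (Theorem 3.2). The convex closure, however, reduces the count to $n^{1+o(1)}$ for Lipschitz functions at inverse-polynomial relative accuracy (Theorems 3.3 and 3.4). The lower bounds already hold at such an accuracy, so a tight relaxation saves a factor $n^{1-o(1)}$. For comparison, deterministic minimization of a general Lipschitz convex function on a ball needs $\Omega(n^2/\log n)$ values at accuracy of order $n^{-1/2}$ by Kerger [8], which nearly matches Protasov's algorithm [17].

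Our lower bound uses the valuations of minors introduced by Dress and Wenzel [4]; see also [19]. It is a dimension count on an algebraic variety. Linear dimension counts were used for submodular minimization in [6]. The algorithm borrows geometric thresholds from [1], simultaneous multiplicative increments from [10], and finite differences at nearly flat points from [9]. Lemma 3.12 is a block version of the robustness of the greedy algorithm proved by Oki and Sakaue [15], and Lemma 3.7(b) is an approximate form of complete accretivity [2]. For the quadratic case, that is, linear systems in inverse M-matrices, a fast randomized method of a different kind is given in [7].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ and $N_0=N\cup\{0\}$. We write $\chi_i$ for the $i$th unit vector, with $\chi_0=\mathbf 0$, and $x(X)=\sum_{i\in X}x_i$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. Lipschitz constants refer to the $\ell_1$-norm on the effective domain. An $\varepsilon$-minimizer of $f$ is a point $x$ with $f(x)\le\min f+\varepsilon$. The cost of an algorithm is its number of oracle calls.

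### 2.1 M-Convex Functions

A function $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with nonempty domain is M$^\natural$-convex if, for all $x,y\in\operatorname{dom}f$ and $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ or $j=0$ such that

$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\tag{1}$$

holds for $\alpha=1$. A closed proper convex function on $\mathbf R^n$ is M$^\natural$-convex if the same condition holds for all sufficiently small $\alpha>0$. M-convexity means that $j\neq0$ can always be chosen.

We use the following facts from [13, Chapter 6].

- These classes are closed under restriction to boxes and addition of separable convex functions.
- The discrete classes are closed under infimal convolution, provided the result is never $-\infty$, and under addition of a convex function of $x(N)$.
- A sum of convex functions of $x(X)$, with $X$ ranging over a laminar family, is M$^\natural$-convex.

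An *extension* of a discrete function $f$ is a continuous M$^\natural$-convex function that agrees with $f$ on $\mathbf Z^n$. The *convex closure* $\hat f(x)$ is the least value of $\mathbf E f(Y)$ over random integer points $Y$ with mean $x$. If $f$ is M$^\natural$-convex with bounded domain, then $\hat f$ is an extension of $f$ [13, Chapter 6].

### 2.2 L-Convex Conjugates

Let $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$. For $p\in\mathbf R^{N_0}$ put

$$g(p)=f^\bullet(p_1-p_0,\dots,p_n-p_0),\qquad \langle p,x\rangle=\sum_{i\in N}(p_i-p_0)x_i .$$

Both expressions are unchanged when a constant is added to all components of $p$. A vector in $\mathbf R^n$ is given the component $p_0=0$.

**Theorem 2.1** ([14]). *A closed proper convex function $f$ is M$^\natural$-convex if and only if $f^\bullet$ is L$^\natural$-convex, that is, $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ for all $p,q\in\mathbf R^{N_0}$.*

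Put $\Gamma_x(p)=g(p)-\langle p,x\rangle+f(x)\ge0$. We write $p\in\partial_\eta f(x)$ if $\Gamma_x(p)\le\eta$. Equivalently, $f(y)\ge f(x)+\langle p,y-x\rangle-\eta$ for all $y$. The case $\eta=0$ gives the subdifferential $\partial f(x)$. If $f$ is finite and 1-Lipschitz, every such $p$ has $|p_i-p_0|\le1$, and hence

$$\partial_\eta f(x)\subseteq\partial_{\eta+2\|x-y\|_1}f(y).\tag{2}$$

## 3 Lower Bounds and Proposed Algorithm

The lower bounds are stated in Section 3.1 and the algorithm in Section 3.2. All proofs are collected in Section 3.3.

### 3.1 Lower Bounds

Let $n\ge2$ and $H_k=\{x\in\{0,1\}^n\mid x(N)=k\}$.

**Theorem 3.1.** *Consider deterministic algorithms that evaluate $f$ at integer points.*

*(a) Let $1\le k\le n-1$. The optimal worst-case number of evaluations for minimizing an M-convex function with domain $H_k$ is exactly $k(n-k)+1$. At least $k(n-k)$ calls are needed even if a call may ask for the mean of $f$ under any rational probability distribution on $H_k$.*

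*(b) For M$^\natural$-convex functions with domain $\{0,1\}^n$, the optimal number lies between $\lfloor n^2/4\rfloor$ and $(\lceil n/2\rceil+1)^2$. The lower bound holds even for finding an $\varepsilon$-minimizer of a 1-Lipschitz function, for any $\varepsilon<1/(3n)$.*

For a 1-Lipschitz $f$ as in (b), the function $f(\mathbf 0)-f(x)+x(N)$ is a monotone gross substitutes valuation [5], and its demand at unit prices is $\arg\min f$. Thus a demand query costs $n^2/4+\mathrm O(n)$ value queries deterministically.

The next theorem shows that the mere availability of an extension does not lower this cost.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $f$ be M$^\natural$-convex with domain $\{0,1\}^n$, and let $\bar f$ be a $C^\infty$, strongly convex, 1-Lipschitz extension with domain $[0,1]^n$. Suppose that a deterministic algorithm is told the minimizer of $\bar f$, and that one call returns the value and all derivatives of $\bar f$ at any point. In the worst case over such pairs $(f,\bar f)$, it needs at least $\lfloor n^2/4\rfloor$ calls to find a $cn^{-5}$-minimizer of $f$.*

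Each of these lower bounds is proved on one fixed input, on which no shorter run can certify its output. They therefore also hold for randomized algorithms that never err. We make no claim about algorithms with a positive probability of error.

### 3.2 Algorithm for the Relaxation

We call a domain *known* if its nearest points in weighted $\ell_1$-norms can be computed without oracle calls. For a box this is coordinatewise projection.

**Theorem 3.3.** *Let $\bar f$ be a continuous M$^\natural$-convex function that is $G$-Lipschitz on a known compact domain in $[0,L]^n$. Let $0<\varepsilon\le GL$ and $\Lambda=\log_2(2nGL/\varepsilon)$. For every integer $D\ge1$, a deterministic algorithm finds an $\varepsilon$-minimizer with*

$$2^{\mathrm O(D^2)}\,n^{1+1/D}\Lambda^{5D+1}$$

*evaluations. The values may have additive errors up to $GL\,2^{-C^D\Lambda}$, where $C$ is an absolute constant.*

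For fixed $D$, only $\mathrm O(\Lambda)$ bits of precision are needed. So the saving does not come from encoding many numbers in one real value.

**Theorem 3.4.** *Let $f$ be a discrete M$^\natural$-convex function with domain in $\{0,\dots,L\}^n$, whose convex closure $\hat f$ satisfies the assumptions of Theorem 3.3. Let $0<\varepsilon\le GL$ and $\Lambda=\log_2(2nGL^2/\varepsilon)$. For every integer $D\ge1$, an integer $\varepsilon$-minimizer of $f$ can be found deterministically with $2^{\mathrm O(D^2)}n^{1+1/D}\Lambda^{5D+2}$ evaluations of $\hat f$.*

If $f$ is integer-valued and $\varepsilon<1$, the output is an exact minimizer. If $\Lambda=\mathrm O(\log n)$, the choice $D=\lceil(\log n)^{1/3}\rceil$ gives $n\,2^{\mathrm O((\log n)^{2/3})}$ evaluations in both theorems.

We describe the algorithm for a normalized class. Let $\mathcal F_n$ consist of the 1-Lipschitz M$^\natural$-convex functions $f:\mathbf R^n\to\mathbf R$ that are, in each variable, nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$. Projection onto $[0,1]^n$ does not increase such a function. A number $\varepsilon$ is *admissible* if $1/\varepsilon$ is a power of two and $1/\varepsilon\ge100n$.

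For a block $\emptyset\ne R\subsetneq N$, put $T=N\setminus R$ and

$$\varphi(z)=\min\{f(y)\mid y_T=z\}\qquad(z\in\mathbf R^T).$$

We call this minimization the *inner problem* at $z$. Its objective belongs to $\mathcal F_{|R|}$, so it can be solved recursively. Also $\varphi\in\mathcal F_{|T|}$, by Theorem 2.1 and the identity $\varphi^\bullet(p)=f^\bullet(\mathbf 0_R,p)$.

Let $\varepsilon$ be admissible, $\lambda=\log_2(1/\varepsilon)$ and $\rho=\varepsilon^5$. Inner problems are solved to accuracy $\rho^{21}$. The integer $b\ge2$ is fixed throughout the recursion, and the case $n=1$ is solved by bisection.

**Sweep algorithm for $f\in\mathcal F_n$**

S0: Divide $N$ into $\min\{b,n\}$ blocks of nearly equal size, and set $x:=\mathbf 0$.
S1: For each block $R$ in turn, set $x:=\mathrm{BLOCK}(x,R)$.
S2: If S1 has been executed $24\lambda^2$ times, return $x$. Otherwise go to S1.

**Procedure BLOCK$(x,R)$**

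Execute S0–S3 below for each $\Delta\in\{2^{-2},2^{-3},\dots,2^{-3\lambda-1}\}$, and return the candidate with the smallest observed value.

S0: Set $d:=\rho\mathbf 1\in\mathbf R^T$ and $A:=T$.
S1: Set $\hat p:=\mathrm{MARGINAL}(x_T+2d)$, and delete from $A$ all $j$ with $\hat p_j\ge-\Delta$.
S2: If $A\ne\emptyset$, double $d_j$ for all $j\in A$ and go to S1.
S3: Solve the inner problem at $x_T+d$. The projection of the solution onto $[0,1]^n$ is a candidate.

The procedure MARGINAL, constructed in Lemma 3.10, estimates a subgradient of $\varphi$. Finite differences of $\varphi$ would require $|T|$ inner problems. MARGINAL needs only logarithmically many.

### 3.3 Proofs

We begin with the lower bounds.

**Lemma 3.5.** *Let $1\le k\le n-1$ and $z\in H_k$. Let $\mu_1,\dots,\mu_s$ be rational probability distributions on $H_k$, where $s<k(n-k)$. There is an M-convex function $f_1$ with domain $H_k$ such that $f_1(z)=0$, the mean of $f_1$ under each $\mu_t$ is zero, and $\min f_1=-1$.*

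*Proof.* Consider complex $k\times n$ matrices whose columns in the support of $z$ form the identity. The other columns form a variable matrix $X\in\mathbf C^{k(n-k)}$. For $x\in H_k$, let $P_x(X)$ be the maximal minor on the support of $x$. Then $P_z=1$, and each entry of $X$ equals $\pm P_x$ for some $x$. Choose $X^0$ at which no $P_x$ vanishes.

Let $a$ be a common denominator of all the probabilities, and put $\Phi_t=\prod_xP_x^{a\mu_t(x)}$. Let $W$ be an irreducible component through $X^0$ of the variety

$$\{X\mid\Phi_t(X)=\Phi_t(X^0),\ t=1,\dots,s\}.$$

By Krull's height theorem, $\dim W\ge k(n-k)-s\ge1$. Hence some entry $\xi$ of $X$ is nonconstant on $W$, and so is transcendental over $\mathbf C$ in the function field $\mathbf C(W)$.

Extend the valuation $-\deg$ of $\mathbf C(\xi)$ to a real valuation $v$ of $\mathbf C(W)$. This is done first along a transcendence basis, by the Gauss extension, and then through a finite algebraic extension. The valuation $v$ is zero on nonzero constants, and $v(\xi)=-1$.

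Every $P_x$ is nonzero in $\mathbf C(W)$, because $P_x(X^0)\ne0$. Thus $x\mapsto v(P_x)$ is finite on $H_k$. For $x_i>y_i$, the Grassmann–Plücker identity

$$P_xP_y=\sum_{j:\,x_j<y_j}\pm P_{x-\chi_i+\chi_j}P_{y+\chi_i-\chi_j}$$

and the ultrametric inequality give (1). So this function is M-convex. It vanishes at $z$, and it takes the value $-1$. Its mean under $\mu_t$ is $v(\Phi_t)/a=0$, since $\Phi_t$ is a nonzero constant on $W$. A positive rescaling makes its minimum $-1$. $\square$

The next lemma extends a function beyond its domain at no cost in evaluations. It serves both the lower and the upper bounds.

**Lemma 3.6.** *Let $f$ be a discrete or continuous M$^\natural$-convex function that is $G$-Lipschitz on a compact domain $Q$, where $G>0$. Put $\|v\|_*=3G\sum_i i|v_i|$, and let $\Pi x$ be a point of $Q$ nearest to $x$ in this norm. Then*

$$F(x):=\min_{y\in Q}\{f(y)+\|x-y\|_*\}=f(\Pi x)+\|x-\Pi x\|_*,$$

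*and $F$ is a $3nG$-Lipschitz M$^\natural$-convex function on $\mathbf Z^n$ or $\mathbf R^n$, respectively.*

*Proof.* Put $a=\Pi x$ and $c(y)=\|x-y\|_*$. Suppose that $y\ne a$ minimizes $f+c$. The exchange axiom, applied to $(y,a)$ or $(a,y)$, gives $v=\alpha(\chi_i-\chi_j)$ with distinct $i,j\in N_0$ such that $a+v$ and $y-v$ lie coordinatewise between $a$ and $y$, and

$$f(a+v)+f(y-v)\le f(a)+f(y).$$

The separable convex function $c$ satisfies the same inequality.

We may assume that $c$ is affine on $[a,a+v]$. This is automatic in the discrete case, and holds for small $\alpha$ in the continuous case. Then $c(a+v)-c(a)=3G\alpha(\pm i\pm j)$. This number is nonzero, and it is nonnegative by the choice of $a$. Hence it is at least $3G\alpha$, whereas $f(a+v)-f(a)\ge-2G\alpha$. It follows that $(f+c)(y-v)<(f+c)(y)$, a contradiction.

The Lipschitz bound follows from the definition of $F$. In the discrete case $F$ is a convolution of M$^\natural$-convex functions. In the continuous case, passing from $f$ to $F$ adds to $g$ the indicator function of the sublattice $\{p\mid|p_i-p_0|\le3Gi\ (i\in N)\}$, so Theorem 2.1 applies. $\square$

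*Proof for Theorem 3.1.* **Upper bounds.** Fix $x^0\in\operatorname{dom}f$ and release the variables one at a time. Suppose that $z$ minimizes $f$ subject to $x_i=x_i^0$ for $i\ge l$, and that $y$ does so subject to $x_i=x_i^0$ for $i>l$.

If $y_l=z_l$, then $z$ solves the second problem too. If $y_l>z_l$, then (1) gives $j<l$, possibly $j=0$, with

$$f(y)+f(z)\ge f(y-\chi_l+\chi_j)+f(z+\chi_l-\chi_j)\ge f(z)+f(z+\chi_l-\chi_j).$$

The case $y_l<z_l$ is symmetric. So it suffices to compare $z$ with the feasible points $z\pm(\chi_l-\chi_j)$, $0\le j<l$.

For (a), let $x^0$ have its ones in the first $k$ positions. The first $k$ steps are free and every later step costs $k$. Including $f(x^0)$, the total is $k(n-k)+1$.

For (b), let $x^0=(0,1,0,1,\dots)$. If $l$ is odd and $z$ has $s$ ones among its first $l-1$ components, then step $l$ costs $s+1$, and step $l+1$ costs at most $l-s+1$. The total is at most $1+\sum_{l\le n,\ l\text{ odd}}(l+2)=(\lceil n/2\rceil+1)^2$.

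**Lower bound in (a).** Run the algorithm on $f\equiv0$, and let $z$ be its output. The assertion about means follows at once from Lemma 3.5.

Now suppose that at most $k(n-k)$ ordinary evaluations are made. If $z$ is among the evaluated points, apply Lemma 3.5 to the point masses at the others. If it is not, use the laminar convex function $\max\{0,\langle z,x\rangle-k+1\}$ on $H_k$, which is positive only at $z$. In either case we get an input with the same answers for which $z$ is not optimal.

**Lower bound in (b).** Let $k=\lfloor n/2\rfloor$, so that $k(n-k)=\lfloor n^2/4\rfloor$. Define $\Pi$ as in Lemma 3.6, with $Q=H_k$ and $G=1$. Run the algorithm on $F_0(x)=\|x-\Pi x\|_*$, which is M$^\natural$-convex by that lemma. Suppose that it evaluates $x^1,\dots,x^s$ with $s<k(n-k)$, and outputs $\hat x$.

Take $f_1$ from Lemma 3.5, for $z=\Pi\hat x$ and the point masses at the $\Pi x^t$. Put

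$$f_2(x)=\min_{y\in H_k}\{f_1(y)+\|x-y\|_1\}\qquad(x\in H_k).$$

This is the convolution of $f_1$ with the $\ell_1$-norm on $\{v\mid v(N)=0\}$, restricted to the cube. Hence it is M-convex. It is 1-Lipschitz, has minimum $-1$, and vanishes wherever $f_1$ does.

By Lemma 3.6, $F=f_2\circ\Pi+F_0$ is M$^\natural$-convex and $3n$-Lipschitz. It satisfies

$$F(x^t)=F_0(x^t)\ \ (1\le t\le s),\qquad F(\hat x)\ge0,\qquad\min_{H_k}F=-1.\tag{3}$$

So the algorithm has error at least 1 on $F$. Scaling both inputs by $1/(3n)$ completes the proof. $\square$

*Proof for Theorem 3.2.* Keep $k$ and $F_0$ as above. All the functions $F$ just constructed, including $F_0$, satisfy $|F|\le4n^2$ on $\{0,1\}^n$. Let $\beta(x)=\beta_0(\|x\|_2^2)$, where $\beta_0$ is a fixed $C^\infty$ function with $\beta_0(0)=1$ that vanishes on $[1/16,\infty)$. Define

$$q(x)=\sum_i(x_i^2-x_i)+(x(N)-k)^2,\qquad\bar f_F(x)=Mq(x)+\sum_{y\in\{0,1\}^n}F(y)\beta(x-y).$$

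The bumps have disjoint supports. Hence the Hessian of $\bar f_F/(2M)$ is $I+\mathbf 1\mathbf 1^\top+E(x)$, with $\|E(x)\|_2=\mathrm O(n^2/M)$.

The inverse of $I+\mathbf 1\mathbf 1^\top$ has off-diagonal entries $-1/(n+1)$ and row sums $1/(n+1)$. If $\|E\|_2\le1/2$, the perturbation changes this inverse by at most $2\|E\|_2$ in norm. Take $M=C_1n^4$ with a large absolute constant $C_1$. Then $\bar f_F$ is strongly convex, and its inverse Hessian has negative off-diagonal entries and positive row sums everywhere.

These inverse Hessians are the Hessians of the conjugate. So all mixed second derivatives of the associated function $g$ are negative, and $g$ is submodular. By Theorem 2.1, $\bar f_F$ is M$^\natural$-convex. Its restriction to $[0,1]^n$ is an extension of the discrete M$^\natural$-convex function

$$f_F(x)=F(x)+M(x(N)-k)^2\qquad(x\in\{0,1\}^n).$$

The minimizer $\frac{2k+1}{2n+2}\mathbf 1$ of $q$ lies outside all the bumps. It therefore minimizes every $\bar f_F$ and reveals nothing. The answer to a call at any point depends on at most one value $F(y)$.

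Run the algorithm on $\bar f_{F_0}$. If it makes fewer than $\lfloor n^2/4\rfloor$ calls, then (3) gives an $F$ with the same answers, for which $f_F(\hat x)\ge0$ and $\min f_F=-1$. Finally, all the $\bar f_F$ are $\mathrm O(n^5)$-Lipschitz on the cube, and a common rescaling gives the theorem. $\square$

We turn to the algorithm. In Lemmas 3.7–3.12, $f$ belongs to $\mathcal F_n$, and $\nu$ bounds the error of the oracle.

**Lemma 3.7.** *Let $p\in\partial_\eta f(x)$ and $q\in\partial_{\eta'}f(y)$.*

*(a) If $x=y$, or if $x\le y$ and $p_0=q_0$, then $p\wedge q\in\partial_{\eta+\eta'}f(x)$ and $p\vee q\in\partial_{\eta+\eta'}f(y)$.*

*(b) Let $\alpha\le\beta$ and $w_i=\min\{\beta,\max\{\alpha,p_i-q_i\}\}$ for $i\in N_0$. Then $\langle w,x-y\rangle\ge-\eta-\eta'$.*

*Proof.* Submodularity gives

$$\Gamma_x(p\wedge q)+\Gamma_y(p\vee q)\le\eta+\eta'+\langle p-p\wedge q,\,x-y\rangle .$$

Under either hypothesis of (a) the last term is nonpositive. Since $\Gamma\ge0$, (a) follows.

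For (b), put $r=p\wedge(q+\alpha\mathbf 1)$ and $s=p\wedge(q+\beta\mathbf 1)$. Both $g(r)$ and $g(s)$ are finite by submodularity. The meet and join of $s$ and $q+\alpha\mathbf 1$ are $r$ and $q+w$. Those of $p$ and $r+(\beta-\alpha)\mathbf 1$ are $s$ and $p-w+\beta\mathbf 1$. Hence

$$g(s)+g(q)\ge g(r)+g(q+w),\qquad g(p)+g(r)\ge g(s)+g(p-w).$$

Adding these gives $0\le\Gamma_x(p-w)+\Gamma_y(q+w)\le\eta+\eta'+\langle w,x-y\rangle$. $\square$

The following lemma is the structural reason why fractional points help. At the middle of a nearly affine segment along which all variables in $T$ increase, each of those variables has its price tied to the price of a single partner.

**Lemma 3.8.** *Let $R\subsetneq N$ be possibly empty, $T=N\setminus R$ and $R_0=R\cup\{0\}$. Let $y,v\in\mathbf R^n$ with $v_j=h>0$ for all $j\in T$, and put $\kappa=f(y+v)+f(y-v)-2f(y)$. For every $\eta\ge0$ and $j\in T$ there is $i\in R_0$ such that*

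$$|(p_j-p_i)-(q_j-q_i)|\le(\kappa+6|R_0|\eta)/h\qquad(p,q\in\partial_\eta f(y)).$$

*Proof.* Otherwise there is a number $W$ larger than the right-hand side such that, for each $i\in R_0$, some $p^i,q^i\in\partial_\eta f(y)$ satisfy $(p^i_j-p^i_i)-(q^i_j-q^i_i)\ge W$. Add constants to these $2|R_0|$ vectors so that their $j$th components vanish. Let $P$ be their meet and $P^+$ their join, and put $P'=P^+\wedge(P+W\mathbf 1)$.

By Lemma 3.7(a), $\Gamma_y(P)\le2|R_0|\eta$ and $\Gamma_y(P')\le4|R_0|\eta$. The subgradient inequalities for $P$ at $y+v$ and for $P'$ at $y-v$ give

$$\langle P-P',v\rangle\le\kappa+6|R_0|\eta .$$

On the other hand, $P'-P$ equals $W$ on $R_0$, vanishes at $j$, and is at most $W$ elsewhere. Hence $\langle P-P',v\rangle\ge Wh$, a contradiction. $\square$

Nearly affine segments are found by bisection. Let $\psi:\mathbf R\to\mathbf R$ be $\ell$-Lipschitz and be evaluated with error at most $e$. Let $h>0$, and let $K\ge2$ be a power of two. Write $s_l$ for the estimate of $\psi((l+1)h)-\psi(lh)$, computed when first needed and then stored. We have $s_K-s_0\le2\ell h+4e$.

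Repeatedly halve the index interval, keeping the half on which $s$ increases less. This yields $l$ with $s_l-s_{l-1}\le(2\ell h+4e)/K$. Thus $\mathrm O(\log K)$ evaluations give $t=lh$ such that

$$0<t\le Kh,\qquad\psi(t+h)+\psi(t-h)-2\psi(t)\le2\ell h/K+8e.\tag{4}$$

**Lemma 3.9.** *Let $\zeta$ be admissible, $\nu\le\zeta^8$ and $x\in\mathbf R^n$. After $\mathrm O(\log(1/\zeta))$ evaluations, any requested component of one fixed vector $p\in\partial_\zeta f(x)$ with $p_0=0$ can be estimated within $\zeta$ by two evaluations.*

*Proof.* Apply (4) to $\psi(t)=f(x+t\mathbf 1)$, with $\ell=n$, $h=\zeta^4$ and $K=\zeta^{-2}$. At $y=x+t\mathbf 1$ the second difference is at most $3n\zeta^6$. Fix $p\in\partial f(y)$ with $p_0=0$. By (2), $p\in\partial_\zeta f(x)$.

By the mean value theorem, $(f(y+\zeta^6\chi_j)-f(y))/\zeta^6=q_j$ for a subgradient $q$ at some point of that segment. By (2), $q\in\partial_{2\zeta^6}f(y)$. Lemma 3.8 with $R=\emptyset$ gives $|q_j-p_j|\le(3n+12)\zeta^2$. The oracle adds an error of at most $2\zeta^2$, so the total is at most $\zeta$. $\square$

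**Lemma 3.10** (Procedure MARGINAL). *Let $\rho$ be admissible, $\nu\le\rho^{152}$ and $z\in\mathbf R^T$. A vector within $\ell_\infty$-distance $\rho$ of a member of $\partial_\rho\varphi(z)$ can be computed from $\mathrm O(\log(1/\rho))$ inner problems, solved to accuracy $\rho^{21}$, and $\mathrm O(n\log(1/\rho))$ further evaluations.*

*Proof.* Put $\omega=\rho^3$, $h=\rho^{11}$, $\tau=\rho^{15}$, $\zeta=\rho^{19}$ and $\gamma=14n\omega$. Note that $|R_0|\le n$.

**Partners.** Apply (4) to $\psi(t)=\varphi(z+t\mathbf 1)$, with $K=\rho^{-9}$ and $e=\rho^{20}$. Let $y^\pm$ be computed solutions of the inner problems at $z+(t\pm h)\mathbf 1$, and let $y$ be their midpoint. We have $\psi(t)\le f(y)\le(f(y^+)+f(y^-))/2$. So both $f(y^+)+f(y^-)-2f(y)$ and $f(y)-\psi(t)$ are at most

$$f(y^+)+f(y^-)-2\psi(t)\le(2n+10)\rho^{20}\le\zeta .$$

Take $p^*\in\partial\varphi(y_T)$ and extend it by zeros on $R_0$. Then $p^*\in\partial_\zeta f(y)$. Since $t\le\rho^2$, also $p^*_T\in\partial_\rho\varphi(z)$. This is the vector we estimate.

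We have $(\zeta+30n\tau)/h\le\omega$. By Lemma 3.8, each $j\in T$ has an unknown partner $i(j)\in R_0$ with

$$|(p_j-p_{i(j)})-(q_j-q_{i(j)})|\le\omega\qquad(p,q\in\partial_{5\tau}f(y)).\tag{5}$$

Use Lemma 3.9 to obtain estimates $\tilde p$ of all components of some $p\in\partial_\zeta f(y)$. Sort $R_0$ by $\tilde p$, and cut the list into *clusters* at every gap larger than $\gamma$.

It suffices to find the cluster of each $i(j)$. Indeed, for any $i$ in that cluster, (5) applied to $p$ and $p^*$ gives

$$|(\tilde p_j-\tilde p_i)-p_j^*|\le3\omega+(n-1)\gamma\le\rho .$$

**Splitting.** We maintain pairs $(Z,J)$ such that $i(j)\in Z$ for all $j\in J$, starting from $(R_0,T)$. Let $c(Z)$ be the number of unordered pairs in $Z$ that lie in different clusters. If $c(Z)=0$, the pair $(Z,J)$ is finished.

Otherwise, consider the cluster of a median element of $Z$, and let $s\ge1$ be the number of elements of $Z$ outside it. Then $c(Z)\le s|Z|$. One side of this cluster contains between $s/2$ and $|Z|/2$ elements of $Z$. Cutting off that side gives a partition $Z=A\cup B$ and a number $\theta$ with

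$$\tilde p_i\le\theta\ \ (i\in A),\qquad\tilde p_i\ge\theta+\gamma\ \ (i\in B),\qquad|A||B|\ge c(Z)/4.$$

Put $u=|A|^{-1}\sum_{i\in A}\chi_i-|B|^{-1}\sum_{i\in B}\chi_i$. For every $w\in\mathbf R^{N_0}$, the number $\langle w,u\rangle$ is the mean of $w$ on $A$ minus its mean on $B$.

Apply Lemma 3.9 at $y+\tau u$. It provides $q\in\partial_\zeta f(y+\tau u)\subseteq\partial_{5\tau}f(y)$. We compute estimates $\tilde q$ only on $Z\cup J$. Let $\alpha$ be the $\lceil|A|/2\rceil$th largest value of $q$ on $A$, and $\beta$ the $\lceil|B|/2\rceil$th smallest value on $B$.

We claim that $\beta\le\alpha+\omega$. Suppose that $\alpha<\beta$, and let $w$ be the truncation of $q-p^*$ to $[\alpha,\beta]$. Recall that $p^*=0$ on $Z$. At most $(|A|-1)/2$ elements of $A$ have $w_i>\alpha$, and at least half of $B$ have $w_i=\beta$. Together with Lemma 3.7(b), this gives

$$-2\zeta/\tau\le\langle w,u\rangle\le-(\beta-\alpha)/(2n).$$

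Hence $\beta-\alpha\le4n\rho^4\le\omega$, as claimed.

Put $r=\tilde q-\tilde p$. At least half of $A$ satisfy $r_i\ge\alpha-\theta-\omega$, and at least half of $B$ satisfy $r_i\le\alpha-\theta+2\omega-\gamma$. These two bounds differ by at least $11n\omega$, and $|Z|\le n$. So there is a threshold at distance more than $5\omega$ from every $r_i$ with $i\in Z$, having at least half of $A$ above it and at least half of $B$ below it. Such a threshold is found by sorting.

Split both $Z$ and $J$ according to the side of the threshold on which $r$ lies. By (5), $|r_j-r_{i(j)}|\le5\omega$, so every $j$ stays with its partner.

**Cost.** Each part $Z'$ of $Z$ is nonempty and loses at least half of the pairs in $A\times B$. Thus $c(Z')\le\frac78c(Z)$. There are fewer than $n$ splits, arranged in $\mathrm O(\log n)$ levels, and the sets $Z\cup J$ on one level are disjoint. A split costs $\mathrm O(|Z|+|J|+\log(1/\rho))$ evaluations, which gives the stated total. $\square$

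**Lemma 3.11.** *Let $\varepsilon$ be admissible, $\nu\le\varepsilon^{760}$ and $x\in[0,1]^n$. Put $m=\min\{f(y)\mid y_T\ge x_T\}$. Then $x'=\mathrm{BLOCK}(x,R)$ satisfies $x'\in[0,1]^n$, $x'_T\ge x_T$ and*

$$f(x')-m\le(12\lambda-1)(f(x)-f(x'))+\varepsilon^2 .$$

*The procedure makes $\mathrm O(\lambda^2)$ calls to MARGINAL.*

*Proof.* Fix $\Delta$. In each round, let $p\in\partial_\rho\varphi(x_T+2d)$ be the vector approximated by $\hat p$. If $d_j=1$, the monotonicity of $\varphi$ beyond 1 gives $p_j\ge-\rho$. Then $\hat p_j\ge-2\rho\ge-\Delta$, and $j$ is deleted. Hence $d\le\mathbf 1$ throughout, and there are at most $5\lambda+1\le6\lambda$ rounds. Admissibility gives $\lambda\le1/(10\varepsilon)$ and $(n+6\lambda)\rho\le\varepsilon^4$.

**The decrease obtained.** Suppose that a round changes $d$ to $d'\le2d$. Take $q\in\partial\varphi(x_T+d')$. Lemma 3.7(a) gives $q\wedge p\in\partial_\rho\varphi(x_T+d')$, and therefore

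$$\varphi(x_T+d')-\varphi(x_T+d)\le\langle p,d'-d\rangle+\rho\le-(\Delta-\rho)(d'(T)-d(T))+\rho .$$

From now on $d$ denotes the final vector. Put $a_\Delta=\varphi(x_T)-\varphi(x_T+d)$. Summing over the rounds, and allowing for the initial vector $\rho\mathbf 1$, we get

$$\Delta\,d(T)\le a_\Delta+(3n+6\lambda)\rho\le a_\Delta+3\varepsilon^4.\tag{6}$$

**The decrease available.** For $\mu\ge0$ define

$$\Psi(\mu)=\varphi(x_T)-\min_{z\ge\mathbf 0}\{\varphi(x_T+z)+\mu z(T)\}.$$

The minimum is attained with $z\le\mathbf 1$. Hence $\Psi(0)\le\Psi(\varepsilon^3)+n\varepsilon^3$. Also $\Psi(0)=\varphi(x_T)-m$ and $\Psi(1)=0$.

Let $z$ attain the minimum for $\mu=2\Delta$. There is $q\in\partial\varphi(x_T+z)$ with $q_j=-2\Delta$ whenever $z_j>0$. Let $\bar p$ be the join of the vectors $p$ of all rounds. By Lemma 3.7(a), $\bar p\in\partial_{\varepsilon^4}\varphi(x_T+2d)$. Every $j$ was deleted in some round, so $\bar p_j\ge-\Delta-\rho$.

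Truncate $q-\bar p$ to $[-\Delta/2,0]$, and call the result $w$. Then $w_0=0$, and $w_j=-\Delta/2$ whenever $z_j>0$. By Lemma 3.7(b),

$$-\varepsilon^4\le\langle w,z-2d\rangle\le-\tfrac12\Delta\,z(T)+\Delta\,d(T).$$

Combining this with (6) gives

$$\Psi(2\Delta)-\Psi(4\Delta)\le2\Delta\,z(T)\le4a_\Delta+16\varepsilon^4 .$$

Put $a=\max_\Delta a_\Delta$. Summing over the $3\lambda$ thresholds, we obtain

$$\Psi(0)\le12\lambda a+48\lambda\varepsilon^4+n\varepsilon^3 .$$

The number $a'=\varphi(x_T)-f(x')$ satisfies $a-\rho\le a'\le f(x)-f(x')$. Therefore

$$f(x')-m=\Psi(0)-a'\le(12\lambda-1)a'+60\lambda\varepsilon^4+n\varepsilon^3,$$

and the last two terms sum to at most $\varepsilon^2$. Finally, $x'_T\ge x_T$ because $d\ge\mathbf 0$ and $x_T\le\mathbf 1$. $\square$

**Lemma 3.12.** *Let $R_1,\dots,R_s$ partition $N$. Let $x^0,\dots,x^s\in[0,1]^n$ satisfy $x^a\ge x^{a-1}$ outside $R_a$, and put $m_a=\min\{f(y)\mid y\ge x^{a-1}\text{ outside }R_a\}$. Then*

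$$f(x^s)-\min f\le\sum_{a=1}^s(f(x^a)-m_a).$$

*Proof.* For $U\subseteq N$, Lagrange duality gives

$$\min\{f(y)\mid y_U\ge x_U\}=\max\{\langle p,x\rangle-f^\bullet(p)\mid p\ge\mathbf 0,\ p=0\text{ outside }U\}.$$

Put $U_a=R_1\cup\dots\cup R_a$ and $V_a=\min\{f(y)\mid y\ge x^a\text{ on }U_a\}$. Then $V_0=\min f$ and $V_{s-1}=m_s$.

Let $p$ and $q$ be dual optimal for $m_a$ and $V_a$, respectively. The vector $p\wedge q$ is dual feasible for $V_{a-1}$, and $\langle p\vee q,x^a\rangle-f^\bullet(p\vee q)\le f(x^a)$. By submodularity,

$$m_a+V_a\le V_{a-1}+f(x^a)+\langle p-p\wedge q,\,x^{a-1}-x^a\rangle .$$

The last term is nonpositive, because $p-p\wedge q$ is nonnegative and vanishes on $R_a$. Sum these inequalities for $a=1,\dots,s-1$, and add $f(x^s)-m_s$ to both sides. $\square$

*Proof for Theorem 3.3.* First let $f\in\mathcal F_n$, and let $\varepsilon$ be admissible.

For $n=1$, use the grid of step $h=\varepsilon/2$ on $[0,1]$. Bisection finds a grid point whose estimated left difference is negative and whose estimated right difference is nonnegative, omitting the outer condition at an endpoint. By convexity its error is at most $\max\{h,2\nu/h\}\le\varepsilon$. This takes $\mathrm O(\lambda)$ evaluations.

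For $n\ge2$, assume inductively that the inner problems are solved correctly. Let $\delta$ and $\delta'$ be the values of $f(x)-\min f$ before and after one execution of S1 in the sweep algorithm. Lemmas 3.11 and 3.12 give $\delta'\le(12\lambda-1)(\delta-\delta')+n\varepsilon^2$, that is,

$$\delta'\le\Bigl(1-\frac1{12\lambda}\Bigr)\delta+\frac{n\varepsilon^2}{12\lambda}.$$

Initially $\delta\le n$. After $24\lambda^2$ executions, $\delta\le n\exp(-2\lambda)+n\varepsilon^2\le\varepsilon$.

Let $E_D(\lambda)$ be the largest number of evaluations for $n\le b^D$. The blocks then have size at most $b^{D-1}$, and inner problems are solved to the admissible accuracy $\varepsilon^{105}$. There are $\mathrm O(b\lambda^4)$ calls to MARGINAL. Hence, for an absolute constant $C_2$,

$$E_D(\lambda)\le C_2\,b\lambda^5\bigl(E_{D-1}(105\lambda)+b^D\bigr),\qquad E_0(\lambda)=\mathrm O(\lambda).$$

By induction, $E_D(\lambda)\le2^{\mathrm O(D^2)}b^{D+1}\lambda^{5D+1}$. Take $b=\max\{2,\lceil n^{1/D}\rceil\}\le2n^{1/D}$. An oracle error $\nu\le\varepsilon^{760\cdot105^D}$ meets the requirements on every level.

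For a general $\bar f$, take $F$ from Lemma 3.6 and put $f(x)=F(Lx)/(3nGL)$. The expression of $F$ as a minimum over a subset of $[0,L]^n$ shows that $f\in\mathcal F_n$. One value of $f$ costs one value of $\bar f$. Run the algorithm with the largest admissible accuracy not exceeding $\varepsilon/(3nGL)$, so that $\lambda=\mathrm O(\Lambda)$. If it returns $x$, then

$$\bar f(\Pi(Lx))\le F(Lx)\le\min\bar f+\varepsilon .\qquad\square$$

*Proof for Theorem 3.4.* We add a small linear term that isolates one integer minimizer. Put $c=(1,2,\dots,n)$ and $\ell=n^2L$. Let $f_t=f+t\langle c,\cdot\rangle$, whose convex closure is $\hat f_t=\hat f+t\langle c,\cdot\rangle$. The function $\psi(t)=-\min f_t=-\min\hat f_t$ is $\ell$-Lipschitz.

Let $K$ be the power of two in $[16\ell,32\ell)$, and put $h=\varepsilon/(\ell K)$. For $0\le t\le(K+1)h$, the function $\hat f_t$ is $3G$-Lipschitz, and Theorem 3.3 evaluates $\psi(t)$ within $e=h/64$. By (4), $\mathrm O(\log K)$ such runs give $t\in(0,\varepsilon/\ell]$ with

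$$\psi(t+h)+\psi(t-h)-2\psi(t)\le h/4 .$$

Let $z$ minimize $f_t$, and let $z'=z+\chi_i-\chi_j\in\operatorname{dom}f$ with distinct $i,j\in N_0$. Then $|\langle c,z-z'\rangle|\ge1$. Use one of these two points to bound $\psi(t+h)$ from below, and the other to bound $\psi(t-h)$. In the suitable order, this gives

$$\psi(t+h)+\psi(t-h)\ge-f_t(z)-f_t(z')+h .$$

Hence $f_t(z')\ge f_t(z)+3h/4$.

For any $y\in\operatorname{dom}f$ other than $z$, the exchange axiom gives such a neighbor $z'$ and a point $y'$ with $f_t(y)+f_t(z)\ge f_t(y')+f_t(z')$. Since $f_t(y')\ge f_t(z)$, it follows that $f_t(y)\ge f_t(z)+3h/4$.

Now compute an $h/(8L)$-minimizer $x$ of $\hat f_t$. A distribution attaining $\hat f_t(x)$ puts mass at most $1/(6L)$ outside $z$. So $\|x-z\|_\infty\le1/6$, and rounding $x$ gives $z$. Moreover, $f(z)\le\min f+t\ell\le\min f+\varepsilon$. We have used $\mathrm O(\Lambda)$ runs of Theorem 3.3, each with logarithmic parameter $\mathrm O(\Lambda)$. $\square$

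## 4 Comparison of the Oracles

We compare the oracles on one task: find an integer $n^{-6}$-minimizer of a 1-Lipschitz M$^\natural$-convex function on $\{0,1\}^n$.

The convex closure of such a function is also 1-Lipschitz. Indeed, a random vertex with mean $x$ can be changed to one with mean $y$ by flipping each component $i$ with total probability $|x_i-y_i|$. So Theorem 3.4 applies with $G=L=1$.

At least $n-1$ evaluations of the closure are necessary. Run an algorithm on the zero function. If it makes fewer calls, some nonzero vector $c$ is orthogonal to all evaluated points and to the output. Scale it so that $\|c\|_\infty=1$ and some $c_i=-1$. The algorithm then has error at least 1 on $\langle c,\cdot\rangle$.

Table 1: Worst-case number of calls of deterministic algorithms for this task, for large $n$.

| oracle | lower bound | upper bound |
|---|---|---|
| values at integer points | $\lfloor n^2/4\rfloor$ | $n^2/4+\mathrm O(n)$ |
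| an arbitrary smooth extension, with derivatives and minimizer | $\lfloor n^2/4\rfloor$ | $n^2/4+\mathrm O(n)$ |
| values of the convex closure | $n-1$ | $n\,2^{\mathrm O((\log n)^{2/3})}$ |

Thus the subquadratic growth observed in [12] cannot be a deterministic worst-case guarantee under the assumptions made there. By Theorem 3.3, the obstacle is the passage back to integer points, since the continuous problem can be solved to inverse-polynomial relative accuracy with $n^{1+o(1)}$ evaluations. When the relaxation is the convex closure, the obstacle disappears.

These statements count oracle calls. The constants in Section 3.2 are large, and we do not claim that the algorithm is practical or that the convex closure is always cheap to evaluate.
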